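# Tree-Like Resolution is Not Automatable unless P = NP

Claude

*Autonomous unpublished manuscript*

## Abstract

A tree-like resolution refutation of a CNF formula is a decision tree that finds a falsified clause. Such a tree can be constructed in time quasipolynomial in the formula length and the optimal size. Polynomial time has been excluded under assumptions stronger than P ≠ NP. We prove that it is possible if and only if P = NP. More precisely, for every constant $c$ it is NP-hard to distinguish formulas of length $N$ with a tree-like refutation of size $N$ from those that need size more than $N^c$. The same holds for tree-like Res($t$) with fixed $t$ and for tree-like resolution over parities. Under the exponential time hypothesis we also determine the trade-off between the running time and the size of the tree-like resolution refutation found.

## 1. Introduction

A decision tree can solve a search problem as well as compute a function. Let $F$ be an unsatisfiable formula in conjunctive normal form (CNF), so that every assignment falsifies one of its clauses. A *search tree* for $F$ queries variables until it can name such a clause. Its size is its number of leaves. We write $S(F)$ for the least size of a search tree, and $|F|$ for the length of $F$, i.e., its number of literal occurrences.

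Search trees are the same objects as tree-like resolution refutations. They also describe the runs of backtracking (DPLL) algorithms on unsatisfiable formulas. Choosing good branching variables for such an algorithm therefore amounts to the following problem.

**MinRef**

*Instance:* An unsatisfiable CNF $F$, with no restriction on the clause width.

*Problem:* Find a search tree for $F$ with as few leaves as possible.

Since $S(F)$ may be exponential, efficiency is measured against the optimum. A proof system is *automatable* [7] if a deterministic algorithm refutes every unsatisfiable $F$ in that system, in time polynomial in $|F|$ and the length of a shortest refutation. Tree-like resolution comes close to this. Beame and Pitassi [5] find a refutation of an $n$-variable formula in time $n^{O(\log S(F))}|F|^{O(1)}$, by a recursion that Ehrenfeucht and Haussler [11] had used for learning decision trees.

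We show that replacing this bound by a polynomial is equivalent to P = NP. The result extends to stronger queries. Let $S_t(F)$ be the least size of a search tree that may query conjunctions of up to $t$ literals. Let $S_\oplus(F)$ be the least size if parities may be queried.

**Theorem 1:** *For all fixed integers $c,t\ge1$ it is NP-hard to distinguish unsatisfiable CNFs $F$ with $S(F)\le|F|$ from those with*
$$\min\{S_t(F),S_\oplus(F)\}>|F|^c .$$
*Each of the systems tree-like resolution, tree-like Res($t$) and tree-like Res($\oplus$) is automatable if and only if P = NP.*

In particular, unless P = NP, no polynomial time branching rule keeps DPLL within a polynomial of the formula length and the best possible run. The same reduction, together with a matching algorithm, shows what can be gained from more time. ETH denotes the hypothesis that 3SAT on $n$ variables needs time $2^{\Omega(n)}$.

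**Theorem 2:** *Consider deterministic algorithms that output a search tree for a given unsatisfiable CNF $F$. Let $s=\max\{|F|,S(F)\}$. All bounds refer to sufficiently large $s$.*

*(a) For each constant $\beta\ge3$, size $s^\beta$ can be achieved in time $\exp(s^{O(1/\beta)})$. Under ETH there is a $\delta>0$ such that for no such $\beta$ it can be achieved in time $\exp(s^{\delta/\beta})$.*

*(b) For each $\varepsilon>0$, size $s^{\varepsilon\log s/\log\log s}$ can be achieved in time quasipolynomial in $s$. If size $s^{o(\log s/\log\log s)}$ can be achieved in such time, then 3SAT is solvable in time $2^{O(n^\eta)}$ for every $\eta>0$.*

*(c) If size $s^{(\log s)^{1-\varepsilon}}$ can be achieved in time quasipolynomial in $s$ for some $\varepsilon\in(0,1)$, then all of NP is solvable in quasipolynomial time.*

Alekhnovich, Buss, Moran and Pitassi [1], with the bound of Dinur and Safra [10], showed that minimum proof length is NP-hard to approximate within a factor of $2^{\log^{1-o(1)}N}$, where $N$ is the input length. This factor is too small to exclude automatability. Alekhnovich and Razborov [2] excluded it for tree-like resolution under an assumption from parameterized complexity, which Eickmeyer, Grohe and Grüber [12] weakened to W[P] ≠ FPT. Lower bounds under ETH are due to Mertz, Pitassi and Wei [19] and to de Rezende [9], who rules out time $s^{o(\log s/\log\log s)}$. Theorem 2(b) gives this bound under a weaker assumption. It also bounds the size of the output when any quasipolynomial running time is allowed.

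For general resolution, Atserias and Müller [4] proved NP-hardness with a gap between polynomial and exponential size. By [5], such a gap for tree-like resolution would put NP into quasipolynomial time. Theorem 1 avoids this obstacle by using a separate polynomial time reduction for each exponent $c$. On our formulas the algorithm of [5] does find a refutation, but this refutation can be far from optimal.

Our starting point is the work of Sieling [20] on minimizing a given decision tree for a Boolean function. He obtains a small gap from a covering problem. He then amplifies it, using that decision tree size is multiplicative under the parity of functions on disjoint variables. Koch, Strassle and Tan [17] amplify in a related way for learning. This kind of self-improvement raises the gap and the length of the instance to the same power, whereas Theorem 1 needs a gap beyond every fixed power of the length. We show that CNFs admit a product that raises the gap to a power of about $m$, while the length grows only polynomially in $m$.

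Section 3 proves a gap for a covering problem on monotone circuits. Section 4 presents the product, and Section 5 combines the two. Section 6 gives the algorithm. The PCP theorem is not used.

## 2. Preliminaries

In a search tree of any of the three kinds, each leaf carries a clause that is false under every assignment reaching that leaf. We write $|T|$ for the number of leaves of $T$ and $T_v$ for the subtree rooted at $v$. Note that $S_1=S$. Logarithms are binary.

It is standard that search trees with variable queries and tree-like resolution refutations can be converted into each other in polynomial time, without increasing the number of leaves.

The lines of Res($t$) are disjunctions of conjunctions of at most $t$ literals. Its rules are weakening, cut on a conjunction, and introduction of a conjunction. The lines of Res($\oplus$) are disjunctions of linear equations over $\mathbb F_2$. Its rules are semantic weakening and resolution on a linear form. Refutations in both systems can be checked in polynomial time. A tree-like refutation has at least $S_t(F)$, respectively $S_\oplus(F)$, leaves [13, 16], since one query leads from a false conclusion to a false premise. Both systems contain resolution.

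A *monotone circuit* $C$ has a set $X$ of inputs and binary AND and OR gates. Its size $|C|$ counts inputs and gates. It *accepts* $U\subseteq X$ if it outputs 1 when exactly the inputs in $U$ are true, and otherwise it *rejects* $U$.

## 3. A Nonapproximability Result for MinWeight

The following problem, also known as minimum monotone satisfying assignment, is the source of hardness in [1] and [2] as well.

**MinWeight**

*Instance:* A monotone circuit $C$ computing a nonconstant function.

*Problem:* Find the least size $w(C)$ of an accepted set.

We need a gap between a value and an arbitrarily large power of that value. The bound in [10] does not provide this, so we give a full proof.

**Theorem 3:** *From a 3-CNF $\varphi$ on $n\ge2$ variables and an integer $\ell$ with $1\le\ell\le n$, an instance $C$ of MinWeight can be computed in time $n^{O(\ell)}$ such that $w(C)\le2n^4$ if $\varphi$ is satisfiable, and $w(C)\ge n^\ell$ otherwise.*

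**Proof:** The circuit builds an assignment bit by bit. It extends a prefix only if all symbols of a certain encoding of the prefix are true inputs. A small set of inputs permits few prefixes, and these can be told apart by a short hash value. We take a conjunction over many hash functions, one of which is injective on these prefixes. Marx [18] used such a conjunction in the parameterized setting.

We may assume that $\varphi$ has at least one clause and no repeated clauses. Choose a prime $q$ with $n^3<q\le2n^3$ and a generator $\gamma$ of $\mathbb F_q^*$. The set of inputs is $X=\mathbb F_q^\ell$. For a bit string $\sigma=\sigma_0\dots\sigma_{i-1}$ with $i\le n$ and for $\lambda\in\mathbb F_q$, put
$$f_\sigma(Y)=\sum_{k<i}\sigma_kY^k,\qquad 
\Gamma_\lambda(\sigma)=\bigl(f_\sigma(\lambda),f_\sigma(\gamma\lambda),\dots,f_\sigma(\gamma^{\ell-1}\lambda)\bigr)\in X .$$
We say that $U\subseteq X$ *covers* $\sigma$ if $\Gamma_\lambda(\sigma)\in U$ for all $\lambda$.

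We also read $\sigma$ as an assignment to the first $i$ variables. For a clause $K$ of $\varphi$, let $\Gamma_K(\sigma)\in\{0,1\}$ indicate whether $\sigma$ makes a literal of $K$ true. Below, the index $j$ ranges over both field elements and clauses. In either case there are easily computed maps $\Delta_{j,i}$ with
$$\Gamma_j(\sigma b)=\Delta_{j,i}(\Gamma_j(\sigma),b)$$
for all strings $\sigma$ of length $i<n$ and all bits $b$. Finally, let $\nu(\sigma)=\sum_k\sigma_k2^k$.

For each of the first $2n^2q^{2\ell}$ primes $\pi$ we build a circuit $C_\pi$. It has gates $R_i(r,j,z)$ and $A_i(r)$, where $r$ is a residue modulo $\pi$ and $z$ lies in the codomain of $\Gamma_j$. The gate $R_0(r,j,z)$ is a constant. It is true exactly if $r=0$ and $z$ is the value of $\Gamma_j$ on the empty string. Writing $x_z$ for the input $z\in X$, we define for $0\le i<n$
$$A_i(r)=\bigwedge_{\lambda\in\mathbb F_q}\ \bigvee_{z\in X}\bigl(R_i(r,\lambda,z)\wedge x_z\bigr),$$
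$$R_{i+1}(r',j,z')=\bigvee_{\substack{r,z,b:\ r'\equiv r+b2^i\ (\mathrm{mod}\ \pi)\\ z'=\Delta_{j,i}(z,b)}}\bigl(A_i(r)\wedge R_i(r,j,z)\bigr).$$
The outputs are
$$C_\pi=\bigvee_r\bigwedge_K R_n(r,K,1),\qquad C=\Bigl(\bigwedge_\pi C_\pi\Bigr)\vee\bigwedge_{z\in X}x_z .$$
The circuit $C$ accepts $X$ and rejects the empty set. Hence the constants can be eliminated. We also replace gates of large fan-in by binary ones. The construction takes time $n^{O(\ell)}$.

**Lemma 4:** *If $\varphi$ is satisfiable, $C$ accepts a set of size at most $nq$.*

**Lemma 5:** *If $C$ accepts a set of size less than $n^\ell$, then $\varphi$ is satisfiable.*

Since $nq\le2n^4$, these two statements give the theorem. □

**Proof of Lemma 4:** Fix a satisfying assignment. Let $U$ consist of the values $\Gamma_\lambda(\sigma)$ for all $\lambda$ and all $n$ proper prefixes $\sigma$ of this assignment. Fix $\pi$. By induction on $i$, the prefix $\sigma$ of length $i$ makes $R_i(\nu(\sigma)\bmod\pi,j,\Gamma_j(\sigma))$ true for all $j$. If $i<n$, it also makes $A_i(\nu(\sigma)\bmod\pi)$ true. The case $i=n$ shows that $C_\pi$ accepts $U$. □

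The proof of Lemma 5 uses a list recovery property of folded Reed–Solomon codes. The argument for it comes from Guruswami and Rudra [14] and Guruswami, Umans and Vadhan [15].

**Lemma 6:** *A set $U\subseteq X$ with $|U|<n^\ell$ covers fewer than $q^\ell$ strings of each length $i\le n$.*

**Proof:** By counting coefficients, some nonzero $Q\in\mathbb F_q[Z_0,\dots,Z_{\ell-1}]$ of degree less than $n$ in each variable vanishes on $U$. Let $\sigma$ be covered. The polynomial
$$Q\bigl(f_\sigma(Y),f_\sigma(\gamma Y),\dots,f_\sigma(\gamma^{\ell-1}Y)\bigr)$$
vanishes on $\mathbb F_q$ and has degree at most $\ell(n-1)^2<q$. Hence it is zero.

Let $\theta$ be a root of $Y^{q-1}-\gamma$ in an extension field. Then $\theta^{q^k}=\gamma^k\theta$, so $\theta$ has $q-1\ge n$ distinct conjugates. Therefore $\sigma\mapsto f_\sigma(\theta)$ is injective on strings of length $i$. Moreover, $f_\sigma(\gamma^k\theta)=f_\sigma(\theta)^{q^k}$. For covered $\sigma$, the element $f_\sigma(\theta)$ is thus a root of
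$$Q(Z,Z^q,\dots,Z^{q^{\ell-1}}).$$
Distinct monomials of $Q$ give distinct powers of $Z$. So this polynomial is nonzero, and its degree is less than $q^\ell$. □

**Proof of Lemma 5:** Let $U$ be accepted and $|U|<n^\ell$. Since $U\ne X$, every $C_\pi$ accepts $U$. Let $W_0$ contain only the empty string. Let $W_{i+1}$ consist of both one-bit extensions of every covered string of length $i$. By Lemma 6, $|W_i|<2q^\ell$.

There are fewer than $2nq^{2\ell}$ unordered pairs of distinct strings lying in a common $W_i$. For each pair, the difference of the $\nu$-values is nonzero and has fewer than $n$ prime divisors. Hence for one of our primes $\pi$, the map $\nu\bmod\pi$ is injective on every $W_i$. We claim the following for $C_\pi$ on input $U$.

> If $R_i(r,j,z)$ is true, then some $\sigma\in W_i$ satisfies $\nu(\sigma)\equiv r$ and $\Gamma_j(\sigma)=z$.

This holds for $i=0$. Suppose that it holds for $i$ and that $R_{i+1}(r',j,z')$ is true. Take $r,z,b$ from a true term of its disjunction. Since $R_i(r,j,z)$ is true, there is a $\sigma\in W_i$ with residue $r$ and $\Gamma_j(\sigma)=z$. Since $A_i(r)$ is true, for each $\lambda$ some string in $W_i$ with residue $r$ has its $\Gamma_\lambda$-value in $U$. By injectivity, all these strings equal $\sigma$. So $\sigma$ is covered, and $\sigma b\in W_{i+1}$ is the required string.

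As $C_\pi$ accepts, there is an $r$ such that $R_n(r,K,1)$ is true for all clauses $K$. By the claim, the unique string in $W_n$ with residue $r$ satisfies $\varphi$. □

## 4. A Self-Improving Reduction to MinRef

We now combine $m+1$ instances of a circuit so that their weights multiply in the size of a search tree.

**Theorem 7:** *Let $C$ be an instance of MinWeight, let $w=w(C)$, and let $m\ge2$. In time polynomial in $|C|$ and $m$ one can construct an unsatisfiable CNF $F$ of length $O(m^3|C|^2)$ such that*

*(i) $S(F)\le(|C|+1)^2(2mw)^{m+1}$,*

*(ii) $S_t(F)\ge w^{m/t-1}$ for all $t\ge1$,*

*(iii) $2^{m+1}S_\oplus(F)^2\ge\min\{w^{(m-1)/2},e^{\sqrt w}\}$ if $w\ge4$.*

**Proof:** There are $m+1$ pigeons and $m$ holes. Each pigeon chooses a set of inputs that $C$ rejects, and names a hole at every input outside this set. Different pigeons must name different holes. This is a variant of the relativized pigeonhole principle (see [3]) in which the circuit controls the relativization.

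Pigeon $i$ has the following variables:

- $x_{i,u}$ for each input $u\in X$,
- $p_{i,u,h}$ for each input $u$ and each hole $h$,
- $y_{i,\alpha}$ for each $\alpha\in\{1,\dots,|X|\}$,
- $g_{i,\alpha,v}$ for each $\alpha$ and each gate $v$.

The variable $y_{i,\alpha}$ switches on the $\alpha$th copy of the circuit. The multiple copies are needed only for (iii). For an input $u$, the symbol $g_{i,\alpha,u}$ means $x_{i,u}$. For all values of the indices, $F$ has these clauses.

- **(F1)** $\bigvee_\alpha y_{i,\alpha}$.
- **(F2)** For an AND gate $v$ with predecessors $v',v''$, the clause $\bar y_{i,\alpha}\vee\bar g_{i,\alpha,v'}\vee\bar g_{i,\alpha,v''}\vee g_{i,\alpha,v}$. For an OR gate $v$ and each predecessor $v'$, the clause $\bar y_{i,\alpha}\vee\bar g_{i,\alpha,v'}\vee g_{i,\alpha,v}$. For the output $o$, the clause $\bar y_{i,\alpha}\vee\bar g_{i,\alpha,o}$.
- **(F3)** $x_{i,u}\vee\bigvee_h p_{i,u,h}$.
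- **(F4)** $x_{i,u}\vee\bar p_{i,u,h}\vee x_{i',u'}\vee\bar p_{i',u',h}$, where $i\ne i'$.

The bounds on length and time are immediate. Lemmas 8, 9 and 10 prove the remaining claims. □

**Lemma 8:** *$F$ has a search tree of the size stated in (i). In particular, $F$ is unsatisfiable.*

**Proof:** Let $U^*$ be an accepted set of size $w$. The tree treats the pigeons in turn. For pigeon $i$ it queries the variables $x_{i,u}$ with $u\in U^*$ until it sees a 0.

If it sees none, it queries the $y_{i,\alpha}$ until it sees a 1. If there is no 1, clause (F1) is false. Otherwise it queries, in topological order, the gates of that copy that are true on $U^*$. The first answer 0 falsifies a gate clause in (F2). If all answers are 1, the output clause is false.

If it sees $x_{i,u}=0$, it queries the $p_{i,u,h}$ until it sees a 1, and then moves to the next pigeon. If there is no 1, clause (F3) is false.

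A branch that passes all pigeons has seen some hole twice, so it falsifies a clause (F4). Each stage has at most $(|C|+1)^2$ branches that end and $mw$ branches that continue. The size is therefore at most $(|C|+1)^2\sum_{k=0}^{m+1}(mw)^k$, which gives (i). □

The circuit is evaluated only at the end of a branch. This is why $w$ is raised to the power $m+1$ and $|C|$ is not.

The next proof is an adversary argument with unequal weights on the two answers, as in the asymmetric games of Beyersdorff, Galesi and Lauria [6].

**Lemma 9:** *$F$ satisfies (ii).*

**Proof:** For a family $\mathcal A$ of rejected sets, let $\mu(\mathcal A)$ be the least size of a subset of $X$ contained in no member of $\mathcal A$. The following facts are immediate.

- The function $\mu$ is monotone, and $\mu(\mathcal A\cup\mathcal A')\le\mu(\mathcal A)+\mu(\mathcal A')$.
- It is zero only on the empty family, and it equals $w$ on the family of all rejected sets.
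- If all members of $\mathcal A$ miss the same input, then $\mu(\mathcal A)\le1$.

A *world* gives each pigeon $i$ a rejected set $U_i$ and seats some of the pigeons in distinct holes. It defines an assignment as follows. All $y$-variables are 1. The $x$- and $g$-variables of pigeon $i$ describe the computation of $C$ on $U_i$. The variable $p_{i,u,h}$ is 1 exactly if $u\notin U_i$ and $i$ sits in $h$. The only clauses that can be false are the clauses (F3) of unseated pigeons.

A *state* declares each pigeon open or closed. A closed pigeon has a fixed rejected set and a fixed hole, and these holes are distinct. The other holes are *free*. An open pigeon $i$ has a nonempty family $\mathcal A_i$ of rejected sets. The worlds of the state are those that agree with the closed pigeons and have $U_i\in\mathcal A_i$ for the open ones. Put
$$\mu_i=\mu(\mathcal A_i),\qquad\Phi=w^{-(t+1)}\prod_{i\text{ open}}\mu_i .$$

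Let $T$ be a search tree querying conjunctions of at most $t$ literals. We prove by induction from the leaves:

> If all worlds of a state reach the node $v$, then $|T_v|\ge\Phi^{1/t}$.

At the root, let all pigeons be open, with all rejected sets allowed. Then $\Phi=w^{m-t}$, and (ii) follows.

The statement is trivial for $\Phi\le1$. So let $\Phi>1$. Then at least $t+2$ pigeons are open, and at least $t+1$ holes are free. Each clause is true in some world of the state, so $v$ is not a leaf. Let $\tau$ be its query. If $\tau$ is constant on the worlds of the state, we apply induction to the appropriate child.

Otherwise, fix a world $\omega$ of the state in which $\tau$ is true. Let $\tau_i$ be the part of $\tau$ on the variables of pigeon $i$, and let $t_i$ be its number of literals. Let $I$ be the set of pigeons $i$ for which $\tau_i$ is false in some world of the state. This set is nonempty, and all its members are open.

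For $i\in I$ we describe two changes of the state. One forces $\tau_i$ to be true and replaces the factor $\mu_i$ in $\Phi$ by a number $a_i\le\mu_i$. The other forces $\tau_i$ to be false and replaces this factor by a number $b_i$. Closing a pigeon replaces its factor by 1. We shall ensure that
$$a_i^{1/t_i}+b_i^{1/t_i}\ge\mu_i^{1/t_i}.\tag{1}$$

*Case 1: $\tau_i$ contains a positive literal $p_{i,u,h}$.* To make $\tau_i$ true, close $i$ with its set and hole from $\omega$. Thus $a_i=1$. To make it false, keep only the sets in $\mathcal A_i$ that contain $u$. The resulting value is $b_i\ge\mu_i-1$. If no set remains, then $b_i=0$ and this change will not be used. Inequality (1) follows from $a_i+b_i\ge\mu_i$.

*Case 2: all $p$-literals of $\tau_i$ are negative.* Let $k$ be their number. The other literals of $\tau_i$ depend only on $U_i$. Let $\mathcal D\subseteq\mathcal A_i$ consist of the sets that violate one of these other literals. Let $\mathcal B\subseteq\mathcal A_i\setminus\mathcal D$ consist of the sets that contain every input mentioned in a $p$-literal of $\tau_i$.

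To make $\tau_i$ true, replace $\mathcal A_i$ by $\mathcal B$. If $\mathcal B$ is empty, instead close $i$ with its set from $\omega$ and a free hole not mentioned in $\tau_i$.

To make $\tau_i$ false, replace $\mathcal A_i$ by $\mathcal D$. If $\mathcal D$ is empty, take a world of the state in which $\tau_i$ is false. It violates a negative $p$-literal, so $i$ is seated in it. Close $i$ as in that world.

Hence $a_i=\max\{1,\mu(\mathcal B)\}$ and $b_i=\max\{1,\mu(\mathcal D)\}$. Either $k\le t_i-1$, or $k=t_i$ and $\mathcal D$ is empty. In both cases subadditivity gives
$$\mu_i\le\mu(\mathcal B)+\mu(\mathcal D)+k\le a_i+b_i+t_i-1 .$$
Since $a_i,b_i\ge1$, the binomial theorem gives
$$(a_i^{1/t_i}+b_i^{1/t_i})^{t_i}\ge a_i+b_i+2^{t_i}-2.$$
As $2^{t_i}-2\ge t_i-1$, this proves (1).

The changes that make the $\tau_i$ true can be carried out together. First treat the pigeons of Case 1, whose holes in $\omega$ are distinct. A pigeon of Case 2 must then avoid at most $t_i$ mentioned holes and at most $t-t_i$ newly occupied ones. Among the $t+1$ or more free holes, one remains.

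Let $\vartheta=\min_{i\in I}(a_i/\mu_i)^{1/t_i}$. Making all $\tau_i$ true gives a state with potential at least $\vartheta^t\Phi$. If $\vartheta=1$, induction at the 1-child finishes the proof. Otherwise, make $\tau_i$ false for a pigeon attaining the minimum. By (1), this gives a state with potential at least $(1-\vartheta)^t\Phi$. Induction at both children yields
$$|T_v|\ge\vartheta\,\Phi^{1/t}+(1-\vartheta)\,\Phi^{1/t}=\Phi^{1/t}.\qquad\square$$

A parity may involve all pigeons at once, so (iii) needs a different argument. We use the known device of solving a query for a harmless variable and moving to the smaller subtree; see, e.g., [8].

**Lemma 10:** *$F$ satisfies (iii).*

**Proof:** We call the $x$- and $y$-variables *guards*. The variable $x_{i,u}$ guards the $p_{i,u,h}$ and is *active* when it is 0. The variable $y_{i,\alpha}$ guards the gate variables of its copy and is *active* when it is 1.

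Let $T$ be a search tree with parity queries, and let $\xi$ be an assignment to all guards. We define a walk in $T$, making every unspecified choice by a fixed rule. The walk records a list $\Sigma$ of the linear equations that it has observed $\xi$ to satisfy. It also maintains:

- a division of the variables into free and bound ones, each bound variable being an affine function of the free ones;
- a system $\Lambda$ of equations in the free guards, lying in the span of $\Sigma$;
- a set of closed pigeons with distinct holes $h_i$.

Let $A$ be the set of assignments that satisfy $\Lambda$ and the bindings. It is nonempty, because $\xi$ satisfies $\Lambda$. The set $A$ will only shrink, and the following invariants will hold.

- **(I1)** Every assignment in $A$ reaches the current node.
- **(I2)** The guards of an open pigeon are free. A guarded variable of such a pigeon is bound only if its guard is inactive throughout $A$.
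- **(I3)** All variables of a closed pigeon $i$ are bound. Throughout $A$, its clauses (F1)–(F3) hold, and $x_{i,u}=0$ together with $p_{i,u,h}=1$ implies $h=h_i$.

The walk starts at the root with all variables free, all pigeons open, and $\Sigma$ and $\Lambda$ empty.

*Closing a pigeon.* Suppose that $\Sigma$ has rank less than $w$. Then any open pigeon $i$ can be closed with any unused hole $h_i$, as follows.

Apply Gaussian elimination to $\Lambda$, pivoting on guards of $i$ as long as possible. This expresses a set $P$ of fewer than $w$ guards of $i$ through guards outside $P$. The remaining equations contain no guard of $i$ and form the new $\Lambda$. Bind the guards in $P$ accordingly, and set the other guards of $i$ to their active values.

The set $U=\{u: x_{i,u}\in P\}$ has fewer than $w$ elements, so it is rejected. Set each free gate variable of $i$ to the value of its gate on $U$. Set each free $p_{i,u,h}$ to 1 if $h=h_i$, and to 0 otherwise.

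To verify (I3), take an assignment in the new set $A$. Since $|P|<w\le|X|$, some $y_{i,\alpha}$ has been set to 1, so (F1) holds. If a guard of $i$ is active in this assignment, then by (I2) all variables it guards were free. They therefore have the values just prescribed. This gives (F3) and the condition on the holes. Finally, $x_{i,u}=1$ only for $u\in U$, and the $x$-variables occur only negatively in (F2). Hence (F2) holds in every active copy, and it holds trivially in the others. The other invariants persist because $A$ shrinks.

*A step of the walk.* At an internal node, rewrite the query in terms of the free variables.

1. If no guarded variable occurs in it, observe its value under $\xi$. Add this equation to $\Sigma$ and $\Lambda$, and move to the corresponding child.
2. Otherwise choose a guarded variable $z$ occurring in it. It belongs to an open pigeon. Observe the value of its guard under $\xi$, and add this equation to $\Sigma$ and $\Lambda$.
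   - If the guard is inactive, bind $z$ so that the query leads to a child with at most half of the leaves of the current subtree, and move there.
   - If the guard is active, close its pigeon and stay at the node.

The walk stops after a step in which $\Sigma$ reaches rank $w$, or in which rule 2 finds its $(m-1)$st active guard. A closing due in this last step is omitted. Thus every closing that is performed is possible, and the invariants are preserved.

The walk cannot be at a leaf without having stopped. In that situation the rank would be less than $w$ and two holes would be unused. We could then close the at most two open pigeons occurring in the clause of the leaf. By (I3) this clause would hold on the nonempty set $A$, contradicting (I1). Since each step moves down or closes a pigeon, the walk always stops.

*Counting the walks.* The final node and the sequence of outcomes of rule 2 determine the whole walk, including $\Sigma$. This sequence has at most $\log|T|$ inactive outcomes and at most $m-1$ active ones. There are fewer than $2|T|$ nodes and fewer than $2^m|T|$ such sequences. So there are fewer than $2^{m+1}|T|^2$ walks.

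Now choose $\xi$ at random, making each guard active independently with probability $\varepsilon=w^{-1/2}\le1/2$. A given walk occurs only if $\xi$ satisfies its list $\Sigma$. If $\Sigma$ has rank $w$, then fixing all guards other than $w$ pivots determines the pivots. The probability is then at most $(1-\varepsilon)^w\le e^{-\sqrt w}$. Otherwise $\Sigma$ requires $m-1$ guards of distinct pigeons to be active, and the probability is at most $w^{-(m-1)/2}$. The probabilities of all walks sum to 1, which proves (iii). □

## 5. The Nonapproximability of MinRef

All our hardness results follow from one reduction.

**Theorem 11:** *There is an integer $\kappa\ge1$ with the following property. From a 3-CNF $\varphi$ on $n$ variables and an integer $\ell$ with $6\le\ell\le n$, one can compute in time $n^{O(\ell)}$ an unsatisfiable CNF $F$ of length $N=n^{\kappa\ell}$ such that:*

- *If $\varphi$ is satisfiable, then $S(F)\le N$.*
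- *Otherwise $S_t(F)\ge N^{\ell/(2\kappa t)}$ for all $t\le\ell/2$, and $S_\oplus(F)\ge N^{\ell/(8\kappa)}$.*

**Proof:** Apply Theorem 3, and then Theorem 7 with $m=\ell$. The formula has length $n^{O(\ell)}$. If $\varphi$ is satisfiable, then
$$S(F)\le(|C|+1)^2(4n^5)^{\ell+1}=n^{O(\ell)}.$$
Choose $\kappa$ so that both quantities are at most $n^{\kappa\ell}$. Pad $F$ to this length with positive unit clauses on new variables. Padding preserves the lower bounds, as one sees by setting the new variables to 1.

If $\varphi$ is unsatisfiable, then $w\ge n^\ell$. For $t\le\ell/2$, part (ii) gives $S_t(F)\ge n^{\ell^2/(2t)}$. For part (iii), note that $\sqrt w\ge n^3\ge\ell^2\ln n$. The minimum in (iii) is therefore at least $n^{\ell(\ell-1)/2}$. Using $n\ge\ell\ge6$, we obtain
$$S_\oplus(F)\ge2^{-(\ell+1)/2}\,n^{\ell(\ell-1)/4}\ge n^{(\ell^2-2\ell-1)/4}\ge n^{\ell^2/8}.\qquad\square$$

**Proof of Theorem 1:** Take the constant $\ell=8\kappa t(c+1)$, adding unused variables to $\varphi$ if $n<\ell$. Theorem 11 is then a polynomial time reduction with the required gap.

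Suppose that one of the three systems is automatable. If $S(F)\le|F|$, then $F$ has a refutation of length polynomial in $|F|$ in that system. So there is a constant $c$ such that the algorithm refutes all sufficiently long formulas of this kind within $|F|^c$ steps. Apply the reduction for this $c$, and run the algorithm for $|F|^c$ steps. If $\varphi$ is satisfiable, it returns a valid refutation. Otherwise every refutation is too long to be written in this time. Hence P = NP.

Conversely, if P = NP, a shortest refutation can be found by prefix search, trying increasing lengths. □

**Proof of the lower bounds in Theorem 2:** Suppose that an algorithm achieves size $s^{e(s)}$ in time $\Theta_0(s)$. Run it for $\Theta_0(N)$ steps on the formula of Theorem 11. Accept if it returns a valid search tree of size less than $N^{\ell/(2\kappa)}$. An unsatisfiable $\varphi$ is never accepted. For satisfiable $\varphi$ we have $s=N$, so $\varphi$ is accepted provided that
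$$e(N)<\ell/(2\kappa).\tag{2}$$

For (a), take $\ell=\lceil3\kappa\beta\rceil\le4\kappa\beta$ and $\delta=1/(8\kappa^2)$. Then (2) holds and $N^{\delta/\beta}\le\sqrt n$. So 3SAT is decided in time $2^{O(\sqrt n)}$, contrary to ETH.

For (b), let $\Theta_0(s)=2^{(\log s)^k}$ with $k\ge1$, and let $0<\eta<1$. Take $\ell=\lceil n^{\eta/(2k)}\rceil$. Then $\log N/\log\log N=O(\ell)$, so $e(N)=o(\ell)$ and (2) holds for large $n$. The total time is $2^{O(n^\eta)}$.

For (c), take $\ell=\lceil(\log n)^{1/\varepsilon}\rceil$. Then $\log N\le\kappa\ell^{1+\varepsilon}$, so $e(N)=O(\ell^{1-\varepsilon^2})$ and (2) holds for large $n$. The total time is quasipolynomial in $n$. □

## 6. A Matching Algorithm for MinRef

The recursion of [5, 11] uses that one child of every node has at most half of the leaves. We replace the factor 2 by a parameter $b$ and guess the few nodes at which both children are large.

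**Theorem 12:** *Let $F$ be an unsatisfiable CNF on $n\ge1$ variables, and let $b\ge2$ and $j\ge0$ be integers. There is an algorithm with running time $(2n)^{O(bj)}|F|^{O(1)}$ that either fails or returns a search tree of size at most $(3bn)^j$. It does not fail if $S(F)\le b^j$.*

**Proof:** For a partial assignment $\rho$, let $S(\rho)$ be the least size of a search tree for the assignments extending $\rho$. Extending $\rho$ does not increase this number. We define procedures $P_j(\rho)$ that succeed whenever $S(\rho)\le b^j$. The procedure $P_0$ returns a leaf if $\rho$ falsifies a clause, and fails otherwise.

Let $j\ge1$. To *saturate* a partial assignment $\sigma$, repeat the following as long as possible. Find an unassigned variable $x$ and a value $c$ such that $P_{j-1}(\sigma\cup\{x=c\})$ succeeds. Query $x$, attach the returned tree to the $c$-edge, and continue on the other edge with $x=1-c$ added to $\sigma$.

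A *skeleton* is a decision tree with unlabeled leaves. To *expand* it from $\sigma$, first saturate $\sigma$. Then proceed as follows.

- If $\sigma$ now falsifies a clause, finish with a leaf.
- Otherwise, if the skeleton is a single leaf, fail.
- Otherwise let $x$ be the variable at its root. If $x$ is assigned, expand the corresponding subtree. If not, query $x$ and expand both subtrees, failing if either expansion fails.

The procedure $P_j(\rho)$ expands all skeletons with fewer than $b$ leaves from $\rho$ and returns the first successful result.

There are $(2n)^{O(b)}$ such skeletons, and each causes $O(bn^2)$ recursive calls. This gives the time bound. The returned tree consists of at most $2bn$ trees from $P_{j-1}$ and at most $b$ further leaves. This gives the size bound.

It remains to prove success. Let $T$ be a minimal tree for $\rho$, with $|T|\le b^j$. Call a node $v$ *small* if $|T_v|\le b^{j-1}$, and *large* otherwise. A saturated $\sigma$ with $S(\sigma)\le b^{j-1}$ has no unassigned variable, by the guarantee for $P_{j-1}$. It therefore falsifies a clause.

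For each node $v$ we construct a skeleton whose expansion succeeds from every extension of $\rho$ and the path to $v$.

- If $v$ is small, a single leaf suffices, by the observation just made.
- If $v$ is large and has a small child, use the skeleton of the other child. Saturation must assign the variable of $v$, because $P_{j-1}$ succeeds on the side of the small child. If the assigned value leads to the small child, a clause is falsified. Otherwise the skeleton of the other child applies.
- If both children are large, join their skeletons by a query of the variable of $v$.

By induction, the skeleton of a large node $v$ has fewer than $|T_v|/b^{j-1}$ leaves. So the skeleton of the root has fewer than $b$ leaves, and $P_j(\rho)$ succeeds. □

**Proof of the upper bounds in Theorem 2:** Note that $n\le|F|\le s$.

For (a), fix $j=\lfloor(\beta-1)/2\rfloor$ and try $b=2,3,\dots$ in turn. The algorithm succeeds for some $b\le2s^{1/j}$. For $s\ge6$ the size is at most $(6s)^js\le s^{2j+1}\le s^\beta$. The time is $\exp(O(js^{1/j}\log s))=\exp(s^{O(1/\beta)})$.

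For (b), fix an integer $k>2/\varepsilon$ and try $j=1,2,\dots$ with $b=(j+1)^k$. The algorithm succeeds for some
$$j\le(1+o(1))\frac{\log s}{k\log\log s}.$$
Then $b$ is polylogarithmic in $s$, so the time is quasipolynomial. For large $s$ the size is at most $s^{2j}\le s^{\varepsilon\log s/\log\log s}$. □
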